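# Stacking without Freezing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stacking grows a network during training and initializes each new layer with a copy of an old one. Agarwal, Awasthi, Kale and Zhao explained it as a form of Nesterov's method, in a model where only the newest layer is trained. In practice the older layers usually keep training. We ask how much acceleration then survives, and for additive models we find the answer for every depth schedule. If $T_j$ gradient steps are taken at depths in $[2^j,2^{j+1})$, the best worst-case error that copying can achieve on smooth convex losses is $\Theta((\sum_j\sqrt{T_j})^{-2})$. So growth at a steady pace gives no acceleration, the largest speedup at final depth $n$ is $\Theta(\log n)$, and Nesterov's rate requires exponential depth. Training only the top $k$ layers gives the rate $\Theta(k/T^2)$. We also determine the strongly convex rates. The lower bounds hold for linear and nonlinear residual networks trained by backpropagation.

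## 1 Introduction

A common way to reduce the cost of training a deep network is to start with a shallow one and add layers along the way. *Stacking* initializes the added layers with copies of layers that have already been trained. Some versions double the depth at each stage [GHL+19], and others add a fixed number of layers [RMK+23, SKK+24].

Agarwal, Awasthi, Kale and Zhao [AAKZ24] gave an explanation of why copying helps. If only the top layer is trained in a stage, that layer holds the entire change made to the model in that stage. Copying it repeats the change, which is a momentum step. For additive models, a suitably scaled copy gives exactly Nesterov's method [Nes83], with error $O(T^{-2})$ after $T$ steps in place of $O(T^{-1})$. For deep linear networks they prove a local accelerated rate.

This explanation depends on the lower layers being frozen. The stacking procedures cited above train all layers, and so does one of the experiments in [AAKZ24]. Each update is then shared among the layers, and no single layer records it. *How much acceleration can copying provide when the old layers keep training?* Our contributions are as follows.

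1. For additive models with all layers trained, we determine the optimal rate of every depth schedule (Theorem 3.1). The optimum is over all rules that initialize new layers with scaled-down copies or averages of old ones. The bounds match up to constants for convex losses, and up to constants in the exponent for strongly convex losses.

2. We do the same when a window of top layers is trained. This interpolates between Nesterov's method and gradient descent.

3. We prove the same lower bounds for deep residual networks trained by backpropagation, with no linearization or early-stopping model (Theorem 3.2). For deep linear networks they are tight near the optimum.

4. We deduce that the usual gradual schedules do not accelerate and that repeated doubling is optimal (Corollary 3.6). For additive models, a layerwise decay of the learning rate restores Nesterov's rate with no layer frozen.

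### 1.1 Related work

The closest work is [AAKZ24], whose additive result corresponds to a window of size one. A variant of stacking that freezes layers appears in [YWY+20]. Bu [Bu25] gives upper bounds for a single depth expansion with convex Lipschitz losses. We know of no earlier lower bound for copying, and no earlier rate that is tight as a function of the schedule.

Our upper bound uses the standard potential for accelerated proximal methods [Gül92, BT09]. Khaled et al. [KKD+25] proved that $m$ rounds of outer Nesterov momentum around $K$ gradient steps give error $O(1/(Km^2))$. This is the case of Lemma 3.3 with equal rounds and $\theta_i=1$. Giving new gradients a reduced weight in the momentum is familiar from accelerated coordinate descent [Nes12]. The new part of the upper bound is the realization of these methods by copies under an arbitrary depth schedule.

Our hard instance is a chain function in the style of Nesterov [Nes04], with flat regions as in Woodworth and Srebro [WS16]. Jang, Das Gupta and Ryu [JDR23] give tight lower bounds for proximal methods with prescribed step sizes, where a sum of square roots also governs the rate. In those arguments each oracle call reveals a coordinate. Our lower bound must show that a long run of gradient steps and copies still reveals only one.

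## 2 Stagewise training with unfrozen layers

**Preliminaries.** As in [AAKZ24], predictors belong to the Hilbert space $\mathcal L_2$ of the data distribution, and $\ell(F)=\mathbb E[\ell(F(x),y)]$. The loss is convex and $L$-smooth, with minimizer $F^*$ and minimum $\ell^*$. When it is $\mu$-strongly convex we write $\kappa=L/\mu$. We consider two ways of combining layers.

1. **Addition:** $F=f_1+\dots+f_n$. The parameter of layer $i$ is $f_i$ itself.
2. **Residual composition:** $F=(I+f_n)\circ\dots\circ(I+f_1)$, where $f_i(h)=w_i\sigma(h)$ has parameter $w_i\in\mathbb R^{d\times d}$. The activation $\sigma$ acts coordinatewise. It is odd and $C^1$, with $|\sigma'|\le1$ and $\sigma(1)\neq0$. Examples are $\tanh$ and the identity, which gives deep linear networks.

Let $R$ be the distance from $F^*$ to the model with no layers, which is $0$ or $I$ respectively.

**Growth methods.** A *schedule* consists of depths $1\le n_1\le\dots\le n_T=n$ and integers $1\le k_t\le n_t$. A *growth method* starts with no layers and does the following at step $t$.

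- *Growth.* It adds layers until the depth is $n_t$. Each new parameter is a linear combination of existing layers' parameters, with coefficients whose absolute values sum to at most $1$. In particular, the first $n_1$ layers start at zero.
- *Training.* The top $k_t$ layers take one simultaneous gradient step with learning rate $\eta_t/k_t$, where $0\le\eta_t\le2/L$.

We write $F_t$ for the resulting model. The definition covers zero initialization, scaled copies of any layer or block, and interpolation between layers. Our lower bounds allow the coefficients and step sizes to be chosen with full knowledge of the loss. They also allow new layers to be inserted at any position.

In an additive model all layers have the same gradient, so training moves $F$ by $-\eta_t\nabla\ell(F)$. Thus $[0,2/L]$ is the usual range of stable steps. Longer steps can accelerate without any growth [AP23], so we exclude them to isolate the effect of copying.

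**Training $k$ layers dilutes the momentum.** Suppose that each step adds the layer $\beta f_t$ to an additive model, where $f_t$ is the current top layer. With $X=F_t+\beta f_t$, the update is
$$F_{t+1}=X-\eta\nabla\ell(X),\qquad f_{t+1}=\beta f_t-\frac{\eta}{k}\nabla\ell(X).$$
For $k=1$ this is Nesterov's method. For larger $k$, only a fraction $1/k$ of the step enters the momentum.

**The effective length of a schedule.** We study two families of schedules and assign a number $B$ to each schedule.

- An *unfrozen* schedule has arbitrary depths and $k_t=n_t$. We set
$$B=\sum_{j\ge0}\sqrt{T_j},\qquad T_j=\#\{t:2^j\le n_t<2^{j+1}\}.$$
- A *windowed* schedule has $n$ stages of $K$ steps each. Stage $i$ has depth $i$ and trains the top $\omega_i$ layers, where $\omega_1=1$ and $\omega_i\le\omega_{i+1}\le\omega_i+1$. We set
$$B=\sum_{i=1}^n\sqrt{K/\omega_i}.$$

In both cases $\sqrt T\le B\le T$. The next section shows that the schedule is worth $B$ steps of Nesterov's method.

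## 3 Optimal convergence rates of growth methods

**Theorem 3.1.** *Consider additive models with an unfrozen or windowed schedule, and fix $L,R>0$.*

*(i) Some growth method satisfies, on every convex $L$-smooth loss,*
$$\ell(F_T)-\ell^*\le 72\,LR^2/B^2 .$$
*There is such a loss on which every growth method has $\ell(F_T)-\ell^*\ge10^{-5}LR^2/B^2$.*

*(ii) Let $\kappa\ge1024$ and $H=B/\sqrt\kappa+T/\kappa$. Some growth method satisfies, on every $L$-smooth, $\mu$-strongly convex loss,*
$$\|F_T-F^*\|^2\le2R^2e^{-cH}.$$
*There is such a loss on which every growth method has $\|F_T-F^*\|^2\ge\frac12R^2e^{-CH}$. Here $c,C>0$ are absolute constants.*

*The methods in the upper bounds depend only on the schedule, $L$ and $\mu$. They use $\eta_t\in\{0,1/L\}$, and each new layer is a single old layer scaled by a factor in $[0,1]$. For windowed schedules it is the top layer.*

**Theorem 3.2.** *For every $0<R\le8$, both lower bounds of Theorem 3.1 hold for residual networks. For deep linear networks, with the Frobenius norm on the product matrix, both upper bounds hold as $R\to0$, with additional terms $O(LR^3)$ and $O(R^3)$ respectively. The constants in these terms depend only on the schedule.*

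In particular, the lower bounds apply to deep linear networks started arbitrarily close to a well-conditioned optimum. This is the regime in which [AAKZ24] prove acceleration with frozen layers.

The proofs rest on two lemmas. The first says how much acceleration diluted momentum provides.

**Lemma 3.3 (Diluted momentum).** *Let $\ell$ be convex and $L$-smooth on a Hilbert space, with minimizer $F^*$. Fix integers $K_1,\dots,K_m\ge1$ with sum at most $T$, and $\theta_1,\dots,\theta_m\in(0,1]$. Given $Y_0$ and $P_1=0$, let*
$$X_i=Y_{i-1}+P_i,\qquad Y_i=\mathrm{GD}^{K_i}(X_i),\qquad P_{i+1}=\beta_i\big(P_i+\theta_i(Y_i-X_i)\big),$$
*where $\mathrm{GD}$ is a gradient step of size $1/L$. Put $S=\sum_i\sqrt{\theta_iK_i}$. There are $\beta_i\ge0$, independent of $\ell$, such that*
$$\ell(Y_m)-\ell^*\le2L\|Y_0-F^*\|^2/S^2. \tag{1}$$
*If $\ell$ is $\mu$-strongly convex, another choice, depending on $\kappa$, gives*
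$$\|Y_m-F^*\|^2\le2^{\,1-(S/\sqrt\kappa-T/\kappa)/4}\,\|Y_0-F^*\|^2. \tag{2}$$
*Both choices satisfy $\beta_i\le\sqrt{K_{i+1}/K_i}$ if all $\theta_i=1$. Both satisfy $\beta_i\le1$ if the $K_i$ are equal and the $\theta_i$ are nonincreasing.*

The second lemma contains the main idea. Call an interval of steps ending at step $e$ a *generation* if $n_e-n_t\le k_t$ for every step $t$ in it. Any subinterval of a generation is a generation. An update shared among $k_t$ layers can be at most doubled by adding $k_t$ copies. So within a generation, copying achieves little that gradient descent could not.

**Lemma 3.4 (One coordinate per generation).** *Suppose the steps of a schedule are partitioned into generations of lengths $\tau_1,\dots,\tau_m\le\kappa/1024$. Put $S=\sum_j\sqrt{\tau_j}$. There is an $L$-smooth, $\mu$-strongly convex loss on which every growth method has*
$$\|F_T-F^*\|^2\ge\tfrac12R^2\exp(-24S/\sqrt\kappa).$$
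*This holds for additive models with any $R>0$, and for residual networks with $0<R\le8$.*

We first deduce the theorems.

*Proof of Theorems 3.1 and 3.2.*

**Lower bounds.** Each schedule has a partition into generations with $S\le3B$.

For an unfrozen schedule, the steps at depths in $[2^j,2^{j+1})$ form a generation. This gives $S=B$.

For a windowed schedule, group the stages from left to right. A group that starts at stage $s$ contains $\omega_s$ stages, unless the schedule ends first. Each group is a generation. Inside it $\omega_i\le2\omega_s$, so a full group satisfies
$$\sqrt{K\omega_s}\le\sqrt2\sum_{i\in\text{group}}\sqrt{K/\omega_i}.$$
A truncated last group contributes at most $\sqrt T\le B$. Hence $S\le(1+\sqrt2)B$.

For (i), apply Lemma 3.4 with $\kappa=1024S^2$. Then
$$\ell(F_T)-\ell^*\ge\frac\mu2\|F_T-F^*\|^2\ge\frac{e^{-3/4}LR^2}{4096S^2}\ge10^{-5}\frac{LR^2}{B^2}.$$

For (ii), let $h=\lfloor\kappa/1024\rfloor\ge\kappa/2048$. Cut each generation into pieces of length $h$ and at most one shorter piece. The refined partition has $S\le3B+T/\sqrt h$, so $S/\sqrt\kappa=O(H)$. Now apply Lemma 3.4.

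**Upper bounds.** It suffices to prove the following claim.

**Claim 3.5.** *For additive models, a growth method of the kind described in Theorem 3.1 runs the iteration of Lemma 3.3, with either choice of the $\beta_i$, and with $Y_0=0$, $F_T=Y_m$ and $S\ge B/6$.*

Given the claim, (1) proves (i). For (ii), note that zero initialization with $\eta_t=1/L$ is gradient descent, which gives $\|F_T-F^*\|^2\le R^2e^{-T/(2\kappa)}$. Choose the method with the better of this guarantee and (2). The better guarantee is at most their geometric mean, which is at most $2R^2e^{-cH}$.

*Proof of Claim 3.5.* For a windowed schedule, take $K_i=K$ and $\theta_i=1/\omega_i$. If layer $i$ is initialized to $P_i$, it ends stage $i$ at $P_i+\theta_i(Y_i-X_i)$. Its copy scaled by $\beta_i\le1$ is therefore $P_{i+1}$. Here $S=B$.

For an unfrozen schedule we take all $\theta_i=1$, so that $P_{i+1}=\beta_i(Y_i-Y_{i-1})$. We train only in some of the depth ranges, to leave room for copies in between.

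Choose a residue class of indices $j$ modulo $3$ on which $\sum\sqrt{T_j}\ge B/3$. Within this class, select $j$ if $T_j>0$ and
$$2^{-j/3}\sqrt{T_j}\ge2^{-j'/3}\sqrt{T_{j'}}\quad\text{for all }j'>j\text{ in the class}.$$
Every unselected $j$ in the class with $T_j>0$ satisfies $\sqrt{T_j}\le2^{-(j'-j)/3}\sqrt{T_{j'}}$ for some selected $j'>j$. By summing the geometric series, the unselected indices contribute no more than the selected ones. So the selected indices $j_1<\dots<j_m$, with $K_i=T_{j_i}$, give $S\ge B/6$.

Round $i$ consists of the steps at depths in $[2^{j_i},2^{j_i+1})$. Set $\eta_t=1/L$ during the rounds and $\eta_t=0$ elsewhere. Layers added between two training steps of the same round start at zero. Let $N_i$ be the depth at the end of round $i$, with $N_0=0$. We maintain the following invariant.

> The layers added after round $i-1$ and before the first training step of round $i$ sum to $P_i$, and one of them, the *probe*, is zero.

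For $i=1$, make all these layers zero. During round $i$, every layer present at its start receives the same total increment $z$, and the probe ends at $z$. The first $N_{i-1}$ layers summed to $Y_{i-1}$ before the round. Therefore
$$Y_i-Y_{i-1}=N_{i-1}z+(\text{sum of layers }N_{i-1}+1,\dots,N_i).$$
This is a sum of $N_i$ existing layers, counted with repetition.

Let $g=(j_{i+1}-j_i)/3\ge1$. The selection rule gives $\beta_i\le\sqrt{K_{i+1}/K_i}\le2^g$. Add $2^g$ copies of each of the $N_i$ summands, scaled by $\beta_i2^{-g}\le1$. They sum to $P_{i+1}$. There is room for them and for a new probe, because round $i+1$ starts at depth at least
$$2^{j_{i+1}}\ge2^{3g-1}(N_i+1)\ge N_i+2^gN_i+1.$$
All other layers start at zero. ∎

**Upper bounds for deep linear networks.** Run the same method on the network and on the additive model over matrices with loss $\ell(I+\cdot)$. For $R\le1$, we show by induction over the finitely many operations that $w_i=O(R)$ and $w_i-f_i=O(R^2)$.

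Growth preserves these bounds. When they hold, the product matrix is $W=I+\sum_if_i+O(R^2)$, and $\nabla\ell(W)=O(LR)$. The partial products $W_{>i}$ and $W_{<i}$ above and below layer $i$ are $I+O(R)$. So the gradient of layer $i$ is
$$W_{>i}^\top\,\nabla\ell(W)\,W_{<i}^\top=\nabla\ell\Big(I+\sum_{i'}f_{i'}\Big)+O(LR^2),$$
and training preserves the bounds too. The two final matrices differ by $O(R^2)$ and lie within $O(R)$ of the optimum. This gives the stated additional terms. ∎

Evaluating $B$ gives the following consequences.

**Corollary 3.6.** *The optimal worst-case error in Theorem 3.1(i), in units of $LR^2$, is as follows.*

*(a) Over all unfrozen schedules with final depth $2\le n\le2^{T-1}$, it is $\Theta(1/(T\log n))$. It is attained by spending equal time at each doubling of the depth. Error $O(T^{-2})$ requires $n=2^{\Omega(T)}$.*

*(b) For an unfrozen schedule in which stage $i$ has depth $ib$ and the stage lengths are nondecreasing, it is $\Theta(1/T)$.*

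*(c) With one new layer per step and the top $\min(t,k)$ layers trained at step $t$, where $k\le T$, it is $\Theta(k/T^2)$.*

*Proof.* For (a), Cauchy–Schwarz gives $B^2\le T(1+\log_2n)$, and nearly equal $T_j$ attain this up to a constant. For (b), nondecreasing stage lengths give $T_j\le2^{j+1}T/n$. Summing over $2^j\le n$ yields $B\le5\sqrt T$. For (c), $T/\sqrt k\le B\le2\sqrt k+T/\sqrt k\le3T/\sqrt k$. ∎

Part (b) covers equal stages, as in the all-layers experiment of [AAKZ24]. It also covers stage lengths proportional to $i^\alpha$ with $\alpha\ge0$, as in [SKK+24]. For these schedules $H=O(1+T/\kappa)$, so the strongly convex rate is also that of gradient descent.

**Layerwise decay restores acceleration.** Lemma 3.3 gives a remedy that uses unequal learning rates. Add one scaled copy of the top layer per step. At depth $t$, give layer $i$ a learning rate proportional to $\xi^{t-i}$, where $0<\xi<1$ and the rates sum to $1/L$. Such decay is already used in fine-tuning [HR18]. The top layer's share is $\theta_t=(1-\xi)/(1-\xi^t)$, which is nonincreasing and at least $1-\xi$. By (1), an additive model then has error at most $2LR^2/((1-\xi)T^2)$.

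**Key ingredient of the upper bounds: diluted momentum.**

*Proof of Lemma 3.3.* Rescale so that $L=1$. By smoothness and convexity, a gradient step $x\mapsto x^+$ satisfies
$$\ell(x^+)-\ell(u)\le\tfrac12\|x-u\|^2-\tfrac12\|x^+-u\|^2\quad\text{for all }u.$$
Sum this over round $i$, and use that the loss does not increase within the round. With $G_i=(X_i-Y_i)/K_i$, we obtain
$$\ell(Y_i)-\ell(u)\le\langle G_i,X_i-u\rangle-\tfrac{K_i}{2}\|G_i\|^2. \tag{3}$$

Let $A_0=0$, and define $a_i>0$, $A_i$ and $\beta_i$ by
$$a_i^2=K_i(a_i+\theta_iA_{i-1}),\qquad A_i=A_{i-1}+a_i,\qquad\beta_i=\frac{a_{i+1}A_{i-1}}{a_iA_{i+1}}.$$
Then $\theta_iK_iA_i\le a_i^2\le K_iA_i$. Let $Z_0=Y_0$ and $Z_i=Z_{i-1}-a_iG_i$.

We claim that $A_iP_i=a_i(Z_{i-1}-Y_{i-1})$, or equivalently $A_{i-1}P_i=a_i(Z_{i-1}-X_i)$. This holds for $i=1$. If it holds for $i$, then
$$Z_i-Y_i=\frac{A_{i-1}}{a_i}P_i-(a_i-K_i)G_i=\frac{A_{i-1}}{a_i}(P_i-\theta_iK_iG_i)=\frac{A_{i+1}}{a_{i+1}}P_{i+1},$$
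so it holds for $i+1$.

Add (3) at $u=Y_{i-1}$ with weight $A_{i-1}$ to (3) at $u=F^*$ with weight $a_i$. By the identity just proved and $a_i^2\le K_iA_i$,
$$A_i(\ell(Y_i)-\ell^*)-A_{i-1}(\ell(Y_{i-1})-\ell^*)\le a_i\langle G_i,Z_{i-1}-F^*\rangle-\tfrac{a_i^2}{2}\|G_i\|^2.$$
Hence the potential $A_i(\ell(Y_i)-\ell^*)+\frac12\|Z_i-F^*\|^2$ is nonincreasing. Also
$$\sqrt{A_i}-\sqrt{A_{i-1}}\ge\frac{a_i}{2\sqrt{A_i}}\ge\tfrac12\sqrt{\theta_iK_i},$$
so $A_m\ge S^2/4$. This proves (1).

To bound $\beta_i$, put $\rho_i=a_i/A_i\in(0,1]$. Then $\beta_i\le\rho_{i+1}/\rho_i$, and
$$A_i=K_i\big[\theta_i\rho_i^{-2}+(1-\theta_i)\rho_i^{-1}\big].$$
If all $\theta_i=1$, then $\rho_i^2=K_i/A_i$, which gives the first bound. In general the bracket decreases in $\rho_i$ and is nondecreasing in $\theta_i$. So if $K_{i+1}=K_i$ and $\theta_{i+1}\le\theta_i$, the inequality $A_{i+1}>A_i$ forces $\rho_{i+1}<\rho_i$. This gives the second bound.

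For (2), let $s_i=\min\{1,\sqrt{\theta_iK_i/\kappa}\}$. Then $\sum_is_i\ge S/\sqrt\kappa-T/\kappa$. Group the rounds from left to right, closing a group as soon as its $s_i$ sum to at least $3$. At least $\frac14\sum_is_i-1$ groups are closed. Restart the method in each group by setting $\beta_i=0$ between groups. By (1) and strong convexity, each group multiplies the squared distance to $F^*$ by at most $4/9$. Use no momentum in the leftover rounds, so that they do not increase the distance. ∎

**Key ingredient of the lower bounds: one coordinate per generation.**

*Proof of Lemma 3.4.* Let $d=m+1$. We use two facts. The first provides a function in which coordinate $j$ must reach a threshold before the next coordinate receives any gradient.

**Fact 3.7.** *There is an $L$-smooth, $\mu$-strongly convex $\phi:\mathbb R^d\to\mathbb R$ whose minimizer $r$ satisfies $\|r\|=R$ and $r_d^2\ge\frac12R^2e^{-24S/\sqrt\kappa}$. There are thresholds $0<\delta_j\le R/8$, for $j\le m$, with the following property. If $|v_j|\le\delta_j$ and $v_{j'}=0$ for all $j'>j$, then*
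$$|\partial_j\phi(v)|\le\frac{L\delta_j}{16\tau_j}\qquad\text{and}\qquad\partial_{j'}\phi(v)=0\ \text{ for all }j'>j.$$

The second fact embeds $\phi$ in either kind of model. We write $\odot$ for the coordinatewise product.

**Fact 3.8.** *There is an $L$-smooth, $\mu$-strongly convex loss for which every run of a growth method has the following form. The parameter of layer $i$ is identified with a vector $u_i\in\mathbb R^d$. The model is described by a vector $v$ with $\|F-F^*\|=\|v-r\|$. The gradient of layer $i$ is $J_i\odot\nabla\phi(v)$ for some vector $J_i$. With $M_j=\sum_i|u_{i,j}|$, we have*
$$|v_j|\le2M_j\qquad\text{and}\qquad|J_{i,j}|\le2,$$
*always in the additive case, and whenever $M_j\le\frac12$ in the residual case.*

It suffices to prove the next claim. For $j=m$ it gives $v_d=0$ at the end of the run, and so $\|F_T-F^*\|^2\ge r_d^2$.

**Claim 3.9.** *Throughout generation $j$, we have $M_j\le\delta_j/2$, and $M_{j'}=0$ for all $j'>j$.*

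*Proof of Claim 3.9.* Let generation $j$ consist of steps $s,\dots,e$. By induction on $j$, all coordinates $j'\ge j$ of all layers vanish before step $s$. We now use induction over the growth and training operations of the generation. Suppose the claim held before each operation so far.

In the residual case $\delta_j/2\le R/16\le\frac12$. So in both cases Facts 3.7 and 3.8 apply to every training operation so far. No coordinate $j'>j$ has been changed by training, and growth keeps these coordinates zero. Training at step $t$ changed coordinate $j$ of $k_t$ layers, each by at most
$$\frac{2}{Lk_t}\cdot2\cdot\frac{L\delta_j}{16\tau_j}=\frac D{k_t},\qquad\text{where } D=\frac{\delta_j}{4\tau_j}.$$
It therefore added at most $D$ to $M_j$, and at most $D/k_t$ to $\max_i|u_{i,j}|$.

Growth does not increase this maximum. A layer created at step $t'$ thus adds at most $\sum_{s\le t<t'}D/k_t$ to $M_j$. Summing all contributions and exchanging the order of summation,
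$$M_j\le\sum_{t=s}^eD\Big(1+\frac{n_e-n_t}{k_t}\Big)\le2D\tau_j=\frac{\delta_j}2.\qquad∎$$

It remains to prove the two facts.

*Proof of Fact 3.7.* Let $\epsilon_j=4\sqrt{\tau_j/\kappa}\le\frac18$ for $1\le j\le m$, and put $\epsilon_0=0$ and $\epsilon_d=\frac18$. For $1\le j\le d$, note that $\mu/\epsilon_j^2\le L/16$, and define
$$q_j=1-2\epsilon_{j-1}-\epsilon_j\ge\tfrac58.$$
Given $p_1>0$, set $p_{j+1}=(q_j-\epsilon_j)p_j$ for $j\le m$, and $p_{d+1}=0$. Define $r_j>0$ by
$$\mu r_j^2=q_jp_j-p_{j+1}. \tag{4}$$
Thus $\mu r_j^2=\epsilon_jp_j$ for $j\le m$, and $\mu r_d^2=q_dp_d\ge\epsilon_dp_d$. Choose $p_1$ so that $\|r\|=R$, and put $\delta_j=\epsilon_jr_j$.

Let $\psi_j$ be a convex function whose derivative is $0$ on $(-\infty,\epsilon_{j-1}]$, is $p_j$ on $[1-q_j,\infty)$, and is affine in between. The middle interval has length $\epsilon_{j-1}+\epsilon_j$. With the convention $v_0/r_0=1$, define
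$$\phi(v)=\frac\mu2\|v\|^2+\sum_{j=1}^d\psi_j\Big(\frac{v_{j-1}}{r_{j-1}}-q_j\frac{v_j}{r_j}\Big).$$
This function is $\mu$-strongly convex. Writing $\psi_j'$ for the derivative at the $j$th argument, with $\psi'_{d+1}=0$, we have
$$\partial_j\phi(v)=\mu v_j+(\psi'_{j+1}-q_j\psi'_j)/r_j.$$

*Minimizer.* At $v=r$ the $j$th argument is $1-q_j$, so $\psi_j'=p_j$. By (4), the gradient vanishes there.

Summing (4) gives $\mu R^2\le p_1$. Since $1-z\ge e^{-3z/2}$ on $[0,\frac12]$,
$$\frac{r_d^2}{R^2}\ge\frac58\prod_{j=1}^m(1-2\epsilon_{j-1}-2\epsilon_j)\ge\frac58\exp\Big(-6\sum_{j=1}^m\epsilon_j\Big)=\frac58e^{-24S/\sqrt\kappa}.$$

*Smoothness.* The curvature of the $j$th summand in a direction $z$ is at most
$$\frac{p_j}{\epsilon_{j-1}+\epsilon_j}\Big(\frac{z_{j-1}}{r_{j-1}}-q_j\frac{z_j}{r_j}\Big)^2\le\frac{p_jz_{j-1}^2}{\epsilon_{j-1}r_{j-1}^2}+\frac{p_jz_j^2}{\epsilon_jr_j^2}\le\frac{\mu z_{j-1}^2}{\epsilon_{j-1}^2}+\frac{\mu z_j^2}{\epsilon_j^2}.$$
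Terms involving $z_0$ are absent. The first inequality is Cauchy–Schwarz. The second uses $p_j\le p_{j-1}$ and $\epsilon_jp_j\le\mu r_j^2$. Summing over $j$ shows that $\phi$ is smooth with constant $\mu+L/8\le L$.

*Thresholds.* Suppose $|v_j|\le\delta_j$ and the later coordinates vanish. The argument of $\psi_{j+1}$ is then at most $\epsilon_j$, and all later arguments are $0$. So $\psi'_{j'}=0$ and $\partial_{j'}\phi(v)=0$ for all $j'>j$. Finally, since $q_j\le1-\epsilon_j^2$,
$$|\partial_j\phi(v)|\le\mu\epsilon_jr_j+\frac{q_j\mu r_j}{\epsilon_j}\le\frac{\mu r_j}{\epsilon_j}=\frac{L\delta_j}{16\tau_j}.\qquad∎$$

*Proof of Fact 3.8.* In the additive case, use a single input, so that $\mathcal L_2=\mathbb R^d$. Take $\ell=\phi$, $u_i=f_i$, $v=\sum_iu_i$ and $J_i=\mathbf 1$.

In the residual case, let $x$ be uniform on $\{\pm1\}^d$, let $y=x$, and set
$$\ell(\hat y,y)=\phi(y\odot\hat y-\mathbf 1).$$
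This loss is $L$-smooth and $\mu$-strongly convex on $\mathcal L_2$. Since $\mathbb E[xx^\top]=I$, the $\mathcal L_2$ norm of a linear map is its Frobenius norm. The minimizer is $F^*(x)=x\odot(\mathbf 1+r)$. It lies at distance $R$ from $I$, and a single layer can compute it.

Suppose that every layer is diagonal, $w_i=\operatorname{diag}(u_i)$. Since $\sigma$ is odd, the output of layer $i$ is $x\odot\alpha_i$, where
$$\alpha_0=\mathbf 1,\qquad\alpha_i=\alpha_{i-1}+u_i\odot\sigma(\alpha_{i-1}).$$
Let $v$ be the last $\alpha_i$ minus $\mathbf 1$. Then $\|F-F^*\|=\|v-r\|$.

Since $\sigma'$ is even, the Jacobian of layer $i$ is $\operatorname{diag}(\mathbf 1+u_i\odot\sigma'(\alpha_{i-1}))$ for every $x$. Let $\operatorname{diag}(b_i)$ be the product of these Jacobians above layer $i$. The gradient with respect to the full matrix $w_i$ is
$$\mathbb E\big[(x\odot b_i\odot\nabla\phi(v))\,(x\odot\sigma(\alpha_{i-1}))^\top\big]=\operatorname{diag}(J_i\odot\nabla\phi(v)),\qquad J_i=b_i\odot\sigma(\alpha_{i-1}).$$
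The layers therefore stay diagonal throughout the run.

The bounds $|\sigma(a)|\le|a|$ and $|\sigma'|\le1$ give
$$|v_j|\le\prod_i(1+|u_{i,j}|)-1\le e^{M_j}-1,\qquad|J_{i,j}|\le e^{M_j}.$$
For $M_j\le\frac12$ these are at most $2M_j$ and $2$. ∎

This completes the proof of Lemma 3.4. ∎

## 4 Quadratic losses

The hard loss above is piecewise quadratic and depends on the schedule. We now show that the logarithmic limit on the speedup already holds for a quadratic loss, even if the schedule is chosen adaptively. We also show that exact copies alone do not achieve this speedup.

**Proposition 4.1.** *Consider additive models with all layers trained. Fix $L$, $R$, $T$ and the final depth $n$. In each part there is a single convex $L$-smooth quadratic loss for which the bound holds under every depth schedule.*

*(a) Let $n\le2^T$ and $m=2\lceil\log_2(2n)\rceil$. Every growth method has error at least $LR^2/(512\,Tm)$.*

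*(b) Every growth method that adds only exact copies after its first step has error at least $LR^2/(1152\,T)$.*

*Proof.* We use a single input and write $v\in\mathbb R^d$ for the model.

(a) Let $d=m$, $\lambda=Lm/(16T)\le L$ and $a=R/\sqrt m$. Take
$$\ell(v)=\frac\lambda8\sum_{j=1}^m(v_{j-1}-v_j)^2,\qquad v_0=a.$$
This loss is $\lambda$-smooth, with minimum $0$ at $a\mathbf 1$. In the norm $\|v\|_*=\max_{j\ge1}2^j|v_j|$, it satisfies $\|\nabla\ell(v)\|_*\le2\lambda(a+\|v\|_*)$.

Consider $Q=a+\max_i\|f_i\|_*$. Growth does not increase $Q$. Since $a+\|v\|_*\le n_tQ$, training multiplies $Q$ by at most $1+4\lambda/L$. At the end $Q\le ae^{m/4}\le a2^{m/2}$, so $|v_m|\le2^{-m}nQ\le a/2$. By Cauchy–Schwarz, $\ell(v)\ge\lambda a^2/(32m)$, which is the stated bound.

(b) Let $d=2$, $h=L/(8T)$ and $a=R/\sqrt2$. Take $\ell(v)=\frac h2(v_1-a)^2+h(v_2-a)^2$. All layers remain equal, so growth at step $t$ multiplies $v$ by some $\gamma_t\ge1$.

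Fix the realized $\gamma_t$ and $\eta_t$. Apply them to a coordinate with target $a$ and curvature $z\in[0,2h]$. Write its residual $a-v$ after step $t$ as $a\,\pi_t(z)\prod_{s\le t}(1-\eta_sz)$. Then $\pi_0=1$ and
$$\pi_t(z)=\gamma_t\pi_{t-1}(z)-(\gamma_t-1)\prod_{s<t}(1-\eta_sz)^{-1}.$$
The last product is log-convex, hence convex. So $\pi_T$ is concave, with $\pi_T(0)=1$. Thus $\pi_T(2h)\le2\pi_T(h)-1$, and one of $|\pi_T(h)|$ and $|\pi_T(2h)|$ is at least $\frac13$.

Also $\prod_{s\le T}(1-\eta_sz)\ge1-4Th/L=\frac12$. One of the two coordinates therefore has residual at least $a/6$ in absolute value. This gives $\ell(v)\ge ha^2/72$, as stated. ∎

## 5 Conclusions and Future Work

When all layers share a learning rate, stacking supplies about one momentum step each time the depth doubles. In the worst case, the accelerated rate of [AAKZ24] therefore requires either exponential growth or updates that are concentrated on a few layers. Our bounds count gradient steps, and they are compatible with the practical savings that come from shallow steps being cheaper.

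Several questions remain. Our upper bounds for residual networks cover only linear activations, in a neighborhood that depends on the schedule. Our lower bounds do not cover random initialization or adaptive optimizers. We have run no experiments, and it would be useful to test whether layerwise learning rate decay improves gradual stacking of transformers, as the additive theory suggests.
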